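# Exact Two-Source Minimax Rates for Transportable Policy Learning under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ren and Yang (2026) learn a target-domain policy from two offline datasets. One identifies a reward bridge through instruments, and the other supplies the target law of a negative outcome. When the optimal policy is covered, their guarantee is $\widetilde O(\sqrt{d/N})$, where $d$ is the dimension and $N$ is the smaller sample size. We determine how far this can be improved. With $d$ contexts, $2^L$ policies and sample sizes $n_1\ge d\log d$ and $n_2$, the minimax suboptimality is, up to constants and truncation at one,

$$\sqrt{\frac{d}{n_1\log\big(e+\rho\sqrt{d/L}\big)}}+\frac{(dL)^{1/4}}{\sqrt{n_2}},\qquad \rho=\min\{1,n_2/n_1\}.$$

Thus the dependence on the second source improves polynomially. The dependence on the first improves only logarithmically, even for two policies, and the size of that gain is set by the second source. We also find the exact rate when every policy is covered. No bounded bridge estimate computed from the first source achieves the logarithmic gain in estimating policy values. The optimal method runs stochastic descent–ascent with an unstable step size.

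## 1 Introduction

In the confounded contextual bandit with a negative outcome (CCB-Neg) of Liao, Ren and Yang (2026), the target reward is

$$g(a,x)=\sum_w h(w,a,x)\,p^{(2)}(w\mid x).$$

The bridge $h$ solves an instrumental-variable equation in source 1, and $p^{(2)}$ is observed in source 2. Their pessimistic algorithm CAT-CCB pays the full dimension of the bridge class in both sources. They give no lower bound. We ask how much data each source really has to supply.

**Key Challenges.** First, the usual $\sqrt{d/N}$ lower bounds make the learner solve $d$ separate decision problems. They say nothing about a choice between two policies, where one might expect a dimension-free rate.

Second, coverage does not make the instruments strong. An optimal method must debias a function of a matrix whose singular values may lie at or below the noise level.

Third, whether a policy is covered depends on both sources. The pessimism penalty must therefore be estimated, and its plug-in estimate can be biased by order $\sqrt{d/n_2}$.

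**Contributions.**

- *Exact rates.* Theorem 4.1 gives the minimax rate jointly in $(d,L,n_1,n_2)$, with no logarithmic gap, under both single-policy and all-policy coverage.
- *An optimal algorithm.* It combines unstable descent–ascent with an unbiased estimate of the penalty.
- *Optimal bridge estimates must be large.* A bridge estimate that gains a factor $\sqrt k$ over $\sqrt{d/n_1}$ has norm $e^{\Omega(k)}$ (Corollary 4.3).
- *Linear classes.* The polynomial improvement extends to well-scaled linear classes (Theorem 4.4).

### 1.1 Related Works

**Offline policy learning and pessimism.** The closest work is Liao, Ren and Yang (2026), which builds on Dikkala et al. (2020) and Chen et al. (2023). For one unconfounded source, Rashidinejad et al. (2021) and Li, Ma and Srebro (2022) prove lower bounds with unrestricted policies. With known propensities, Jin et al. (2022) obtain rates governed by the complexity of the policy class. In our problem the dimension matters even for two policies.

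**Functionals under weak instruments.** Coverage is the range condition of Severini and Tripathi (2012). For linear off-policy evaluation, Amortila et al. (2026) prove a $\sqrt{d/n}$ bound. They also obtain a dimension-free leading term, after a burn-in that depends on the smallest singular value. Multiplying independent folds to remove quadratic bias is standard; see van der Laan, Kallus and Bibaut (2025).

**Nonsmooth functionals and testing.** Moment matching and the resulting logarithmic gains go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our priors adapt an idea from support-size estimation (Wu and Yang, 2019). Zeng et al. (2024) use moment matching for unconfounded treatment effects. Our fourth-root bound uses the random-sign argument of uniformity testing (Paninski, 2008). Random matrix products whose mean approximates a matrix exponential appear in quantum simulation (Campbell, 2019). Here they give a matrix version of the trigonometric debiasing of Lepski et al.

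### 1.2 Preliminaries

**Notations.** Unmarked norms are Euclidean or operator norms. Constants in $\lesssim$ and $\asymp$ depend only on the constants $m$ and $B$ of §2. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and

$$\gamma=d/L,\qquad \rho=\min\{1,n_2/n_1\}.$$

**A maximal inequality.** Let $\zeta_i=(\zeta_{i,\pi})_{\pi\in\Pi}$ be independent, with $|\Pi|\le2^L$ and $L\ge1$. Symmetrization and Massart's finite-class lemma give

$$\mathbb E\max_\pi\Big|\sum_i(\zeta_{i,\pi}-\mathbb E\zeta_{i,\pi})\Big|\lesssim\Big(L\sum_i\mathbb E\max_\pi\zeta_{i,\pi}^2\Big)^{1/2}.\tag{1}$$

### 1.3 Roadmap

We define the problem in §2, give the algorithm in §3 and state the results in §4. All proofs are in the appendices.

## 2 Problem Setting

Write $V=(W,A)$ for the negative outcome and action, $Z=(Z_1,Z_2)$ for the instruments, and $U$ for the latent variables. Fix constants $m\ge10$ and $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant.

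**Assumption 2.1 (Tabular CCB-Neg).**

1. The context $X$ is uniform on $[d]$ in all domains. Both $V$ and $Z$ take at most $m$ values, and $p^{(1)}(z\mid x)\ge1/m$.
2. In source 1 and the target, $Y=h(V,X)+\epsilon$ with $\mathbb E[\epsilon\mid X]=0$ and $|h|,|Y|\le1$. In source 1, $Z\perp(U,\epsilon)\mid X$ and $\epsilon\perp V\mid(U,X)$.
3. The action does not affect $W$, and source 2 has the target law of $W$ given $X$.
4. Each matrix $M_x(z,v)=p^{(1)}(z,v\mid x)$ is injective.

This is a tabular case of Assumption 3.1 of Liao, Ren and Yang, once a copy of $X$ is appended to $Z_1$. Their assumption and their experiments allow one latent variable to affect both $W$ and $Y$, and so do we. Their CCB-Neg diagram omits that arc; Proposition 4.2 treats the smaller model.

Define

$$r_x(z)=\mathbb E^{(1)}[Y\mathbf 1\{Z=z\}\mid X=x],\qquad p_{x,a}(w,a')=p^{(2)}(w\mid x)\mathbf 1\{a'=a\}.$$

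With $h_x=h(\cdot,x)$, we have $r_x=M_xh_x$ and $g(a,x)=\langle p_{x,a},h_x\rangle$.

The learner receives $n_i$ independent observations from source $i$. It returns a member of a known class $\Pi$ of at most $2^L$ deterministic policies. The value of $\pi$ is $v^\pi=d^{-1}\sum_xg(\pi(x),x)$, and $\mathrm{SubOpt}(\pi)=\max_{\pi'\in\Pi}v^{\pi'}-v^\pi$.

**Definition 2.2 (Coverage).** A policy $\pi$ is *covered* if there are weighting vectors $b_x$ with

$$M_x^\top b_x=p_{x,\pi(x)}\quad\text{for all }x,\qquad \mathbb E^{(1)}[b_X(Z)^2]\le B^2.$$

This is the condition on $b_1$ in Theorem 7.3 of Liao, Ren and Yang. It implies $d^{-1}\sum_x\|b_x\|^2\le mB^2$.

Let $\mathcal P_{\rm one}$ contain the instances in which some optimal policy in $\Pi$ is covered. Let $\mathcal P_{\rm all}$ contain those in which every deterministic policy is covered. The minimax risks are

$$\mathfrak R_\bullet=\sup_{\Pi}\ \inf_{\widehat\pi}\ \sup_{P\in\mathcal P_\bullet}\mathbb E\,\mathrm{SubOpt}(\widehat\pi),$$

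where the first supremum also ranges over the alphabets. Saturated function classes have dimension $O(d)$, so the guarantee for CAT-CCB reads $\mathfrak R_{\rm one}=\widetilde O(\sqrt{d/\min(n_1,n_2)})$.

## 3 Algorithm

Draw a Poisson$(n_i/2)$ number of observations from source $i$. If this exceeds $n_i$, return any policy. Otherwise, assign the observations independently to four folds and give them independent uniform times in $[0,1]$. Apart from the overflow event, each context and fold carries an independent marked Poisson process of rate $\nu_i=n_i/(8d)$.

Put $\omega=\rho\sqrt\gamma$ for $\mathcal P_{\rm one}$ and $\omega=\rho\gamma$ for $\mathcal P_{\rm all}$. Set

$$k=1+\tfrac1{12}\log(1+\omega),\qquad \tau=\sqrt{k\nu_1},\qquad \eta=\sqrt{k/\nu_1}.$$

The steps below are run for each pair $(x,a)$, which we drop from the notation. For an observation $(Z,V,Y)$, define the skew-symmetric contraction

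$$J_{Z,V}(f,q)=\big(-q(Z)\mathbf 1_V,\ f(V)\mathbf 1_Z\big),$$

where $\mathbf 1_V,\mathbf 1_Z$ are coordinate vectors. Its mean is $J(f,q)=(-M^\top q,Mf)$. In any fold of source 2, the counts of $W$ divided by $\nu_2$ give an unbiased estimate $\widehat p$ with $\mathbb E\|\widehat p-p\|^2=1/\nu_2$.

### 3.1 Bridge Function Estimation

Start from $(h_0,q_0)=0$. At each arrival in fold 1 of source 1, update simultaneously

$$h_t(V)\leftarrow h_t(V)-\eta\,q_t(Z),\qquad q_t(Z)\leftarrow q_t(Z)+\eta\,\big(h_t(V)-Y\big).$$

Set $\bar h=\int_0^1h_t\,dt$ and $\widehat g=\langle\widehat p,\bar h\rangle$, with $\widehat p$ from fold 1.

This is stochastic descent–ascent on $\langle q,Mh-r\rangle$, with a step $\sqrt k$ times the stable one. The second moment of the iterates can grow exponentially in $k$. Their mean only rotates about the solution, at a speed proportional to $\tau$, so averaging leaves a bias of order $1/\tau$ in covered directions.

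### 3.2 Pessimistic Policy Learning

The bias of $\widehat g$ is controlled by

$$Q=\int_0^1\|G_t\|^2dt,\qquad G_t=\int_0^te^{-s\tau J}(p,0)\,ds.$$

To estimate $Q$, use fold 2 of both sources. Start from $\widehat G_0=0$, move with velocity $(\widehat p,0)$ between arrivals, and multiply by $I-\eta J_{Z,V}$ at each source-1 arrival. Fold 3 gives an independent copy $\widehat G'$. Put $\widehat Q=\int_0^1\langle\widehat G_t,\widehat G'_t\rangle dt$.

Fold 4 is a pilot that guards against heavy tails. For a large constant $C_0$, let

$$\lambda=\frac1\tau+\Big(\frac{e^{3k}}{\nu_2\sqrt\gamma}\Big)^{1/2},\qquad\theta=\lambda\gamma^{3/8},\qquad T=C_0\lambda\gamma.$$

Let $\widetilde M,\widetilde r,\widetilde p$ be the unbiased estimates from fold 4, obtained by dividing sums by $\nu_i$, with entries then clipped to $[-1,1]$. Define

$$g^-=\min_{\|f\|_\infty\le2}\Big\{\langle\widetilde p,f\rangle+\frac{\|\widetilde Mf-\widetilde r\|^2}{\lambda}\Big\},\qquad g^+=\max_{\|f\|_\infty\le2}\Big\{\langle\widetilde p,f\rangle-\frac{\|\widetilde Mf-\widetilde r\|^2}{\lambda}\Big\}.$$

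**Algorithm 1.**

1. If $g^+-g^->\theta$, set $\xi(a,x)=g^--\theta$.
2. Otherwise, let $\xi(a,x)$ be the projection of $\widehat g-\widehat Q/\lambda$ onto $[g^--T,\,g^-+T]$.
3. Return a maximizer of $\sum_x\xi(\pi(x),x)$ over $\Pi$.

For $\mathcal P_{\rm all}$, use $\xi=\widehat g$ in place of the first two steps.

## 4 Theoretical Results

### 4.1 Exact Rates

**Theorem 4.1 (Minimax suboptimality).** There is an absolute constant $d_0$ such that, for all integers $d\ge d_0$, $1\le L\le d$, $n_1\ge d\log d$ and $n_2\ge1$,

$$\mathfrak R_{\rm one}\asymp\min\left\{1,\ \sqrt{\frac{d}{n_1\log(e+\rho\sqrt{d/L})}}+\frac{(dL)^{1/4}}{\sqrt{n_2}}\right\},$$

$$\mathfrak R_{\rm all}\asymp\min\left\{1,\ \sqrt{\frac{d}{n_1\log(e+\rho\,d/L)}}+\sqrt{\frac{L}{n_2}}\right\}.$$

Algorithm 1 attains both rates.

*Proof.* The lower bounds are proved in Appendix A and the upper bounds in Appendix B. ∎

For $n_1=n_2=N$, both rates are of order

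$$\sqrt{\frac{d}{N\log(e+d/L)}}.\tag{2}$$

So $\sqrt{d/N}$ can be improved by the factor $\sqrt{\log(e+d/L)}$ and no more. The obstruction is not poor overlap. In the hard instances, every pair $(w,a)$ has source-1 probability at least $1/15$ in every context.

For two policies and a small target accuracy $\varepsilon$, source 2 needs order $\varepsilon^{-2}$ observations under all-policy coverage. It needs order $\sqrt d\,\varepsilon^{-2}$ under single-policy coverage. In either case, if source 2 is $t$ times its minimal size, source 1 needs order

$$\frac{d}{\varepsilon^2\log(e+\min\{t,d\})}$$

observations. Extra data from source 2 therefore reduce the need for instrumented data, although source 2 may contain no rewards at all.

The balanced rate does not rely on confounding between $W$ and $Y$.

**Proposition 4.2.** Restrict $\mathcal P_{\rm all}$ to instances with two independent confounders, one affecting only $(A,W)$ and one affecting only $(A,Y)$. Under the conditions of Theorem 4.1, the minimax risk is still $\gtrsim\sqrt{d/(n_1\log(e+d/L))}$ for every $n_2$. In particular, (2) is exact for this subclass.

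*Proof.* This is shown in §A.5. ∎

### 4.2 The Size of Optimal Bridge Estimates

For a bridge estimate $\widehat h$, let $v(\widehat h,\pi)=d^{-1}\sum_x\langle p_{x,\pi(x)},\widehat h_x\rangle$.

**Corollary 4.3.** Under the conditions of Theorem 4.1, there are alphabets and a class $\Pi$ for which the following holds. Suppose $\widehat h$ depends only on source 1 and satisfies $\mathbb E\,d^{-1}\sum_x\|\widehat h_x\|^2\le R^2$ on $\mathcal P_{\rm all}$, with $R\ge1$. Then

$$\sup_{\mathcal P_{\rm all}}\mathbb E\max_{\pi\in\Pi}|v(\widehat h,\pi)-v^\pi|\gtrsim\sqrt{\frac{d}{n_1\log(e+R)}}.$$

*Proof.* This is shown in §C.1. ∎

For two policies, a rate-optimal estimate of this kind must have $R\ge d^{\Omega(1)}$, although the true bridge is bounded by one. Some growth like that in §3.1 is thus unavoidable.

### 4.3 Linear Classes

We now drop the tabular structure. Let $\phi(W,A,X)$ and $\psi(X,Z)$ be known features of dimension at most $md$ and norm at most $\sqrt d$. Assume the following.

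- We have $|Y|\le1$, and the bridge is $h=\phi^\top\vartheta$ with $\|\vartheta\|^2\le m$.
- Source 2 has the target law of $(X,W)$.
- The second-moment matrices of $\phi$ and $\psi$ in source 1 are at most $I$. So are those of $\phi(W,\pi(X),X)$ in source 2, for $\pi\in\Pi$.
- An optimal policy has weighting function $\psi^\top\beta$ with $\|\beta\|^2\le mB^2$.

**Theorem 4.4.** Let $\ell=\log(e|\Pi|/\delta)\le d$, $n_1\ge d\log(ed/\delta)$ and $n_2\ge d\ell$. There is an algorithm such that, with probability at least $1-\delta$,

$$\mathrm{SubOpt}(\widehat\pi)\lesssim\sqrt{\frac{d\log(ed/\delta)}{n_1}}+\frac{(d\ell)^{1/4}}{\sqrt{n_2}}.$$

*Proof.* This is shown in §C.2. ∎

The tabular model is the case where the features are $\sqrt d$ times cell indicators. By Theorem 4.1, the bound is therefore optimal up to logarithms.

## 5 Conclusion

The two sources of CCB-Neg have different statistical costs. The instrumented source must pay for the dimension, up to a logarithm that the other source controls. The transport source pays only for the geometric mean of the dimension and the policy entropy. We have not determined the dependence on $B$ and $m$, the regime $n_1<d\log d$, or the rate in the subclass of Proposition 4.2 when $n_2\ll n_1$.

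## References

- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Campbell (2019). Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*
- Chen, Wang, Wang and Yang (2023). A unified framework of policy learning for contextual bandit with confounding bias and missing observations. Preprint.
- Dikkala, Lewis, Mackey and Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS.*
- Jin, Ren, Yang and Wang (2022). Policy learning "without" overlap. arXiv:2212.09900.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Li, Ma and Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
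- Liao, Ren and Yang (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory.*
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning. arXiv:2103.12021.
- Severini and Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics.*
- van der Laan, Kallus and Bibaut (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

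## A Proofs for the Lower Bounds

In this appendix $\nu_i=n_i/d$. The *data of one context* are two independent Poisson samples with mean sizes $\nu_1$ and $\nu_2$. There are two actions, called risky and safe. In a given context, $\Delta$ is the target value of the risky action minus that of the safe one. An action is *locally covered* if $M^\top b=p$ for some $b$ with $\|b\|_\infty\le B$.

### A.1 Reduction to One Context

**Lemma A.1.** Let $\Lambda_\pm$ be priors on the parameters of one context, and let $F_\pm$ be the resulting laws of its data. Suppose that

1. $|\Delta|\le s$ and $\pm\mathbb E_{\Lambda_\pm}\Delta\ge s/48$;
2. the safe action is locally covered under both priors, and the risky action is locally covered under $\Lambda_+$;
3. $H^2(F_+,F_-)\le c_0/\gamma$ for a small absolute constant $c_0$.

Then $\mathfrak R_{\rm one}\gtrsim s$. If the risky action is also locally covered under $\Lambda_-$, then $\mathfrak R_{\rm all}\gtrsim s$.

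*Proof.* Form $L'=\min\{L,\lfloor d/d_0\rfloor\}$ blocks of $d'=\lfloor d/L'\rfloor$ contexts. Then $d_0\le d'\lesssim\gamma$ and $L'd'\ge d/2$. Let $\Pi$ contain the policies that are constant on each block and safe elsewhere. Give the remaining contexts a fixed parameter under which both actions are locally covered.

Give each block an independent uniform sign. In a block of sign $\pm$, draw the parameters independently from $\Lambda_\pm$, conditioned on the block average of $\pm\Delta$ being at least $s/96$. By Chebyshev's inequality, the excluded event has probability at most $96^2/d_0$, which is at most $1/32$ for large $d_0$. The optimal policy is risky exactly on the positive blocks, so it is covered.

Under Poisson sampling the blocks are independent. For small $c_0$, flipping one sign changes the data law in total variation by at most

$$\sqrt{d'H^2(F_+,F_-)}+\tfrac1{16}\le\tfrac18.$$

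The two total sample sizes have a law free of the parameters. With probability at least $1/4$ they are at least $n_1$ and $n_2$. Hence the distance at the fixed sizes $(n_1,n_2)$ is at most $1/2$.

Every learner therefore errs on each block with probability at least $1/4$, and each error costs at least $(d'/d)s/96$. Summing over blocks proves the lemma. ∎

### A.2 The Hard Family

The parameters of a context are $\sigma,\alpha\in[-1,1]$ and $u\in\{\pm1\}$. There is also a known offset $t\in[-1,1]$. The risky action is $1$ and the safe action is $0$.

The instruments $Z_1\in\{0,1\}$ and $Z_2\in\{0,\pm1,\pm2\}$ are uniform. The latent variables are a uniform type in $\{\text{complier},\text{never},\text{always}\}$ and a noise $U_Y$ equal to $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. These four variables are independent. In source 1 and the target,

$$4Y=uWA-t(1-A)+U_Y.$$

In both sources, the three types take $A=Z_1$, $A=0$ and $A=1$, respectively. In source 1, $W=0$ except in two cases.

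- A never-taker with $Z_2=\pm2$ has $W=\pm1$.
- An always-taker with $Z_2=\pm1$ has $W=-uU_Y/2$ if $U_Y\ne0$. If $U_Y=0$, then $W$ is a random sign with mean $\sigma Z_2$.

In source 2 and the target, $W$ is an independent sign with mean $\alpha$. In source 2, $Y=0$. It follows that $\Delta=(u\alpha+t)/4$.

**The observed law.** On the event $\{A=1,W\ne0\}$ in source 1, the pair $(w,y)=(W,4Y)$ lies in $\{\pm1\}^2$. Given this event and $Z$, its probability is $\frac14(1+\sigma z_2w\mathbf 1\{y=uw\})$. The rest of the observed law does not involve $(\sigma,u)$. So one source-1 observation has law

$$(1+\sigma\psi_u)P_0,\qquad|\psi_u|\le2,\quad\mathbb E_{P_0}\psi_u=0,\tag{3}$$

where $P_0$ does not depend on $u$.

**Completeness and coverage.** For a function $f(w,a)$, write $f_{z_1,z_2}=\mathbb E^{(1)}[f(V)\mid Z=(z_1,z_2)]$. Direct calculation gives

$$f(0,0)=2f_{0,0}-f_{1,0},\qquad f(0,1)=2f_{1,0}-f_{0,0},\qquad f(\pm1,0)=3f_{0,\pm2}-f_{0,0}-f_{1,0},$$

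$$\sum_{w=\pm1}\frac{1\pm\sigma w}{2}f(w,1)=3f_{0,\pm1}-4f_{0,0}+2f_{1,0}.$$

Hence $M$ is injective when $\sigma\ne0$. Moreover, an identity $\langle p,f\rangle=\sum_zc_zf_z$ for all $f$ gives the weighting vector $b(z)=10c_z$. The safe action is therefore always locally covered. If $|\alpha|\le|\sigma|$, the law $(1+\alpha w)/2$ is a mixture of the two laws $(1\pm\sigma w)/2$. The risky action is then locally covered with $\|b\|_\infty\le40$.

Some priors below put mass on $\sigma=0$. To restore injectivity, replace that value at the end by a sufficiently small positive number. This preserves $\Delta$ and coverage, and changes Hellinger distances by an arbitrarily small amount.

### A.3 Moment Matching

Take densities and norms with respect to the data law of one context at $(\sigma,\alpha)=(0,0)$. Let $\mathcal L_{\sigma,u}$ and $\mathcal K_\alpha$ be the likelihood ratios of the two sources. The Poisson product formula gives

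$$\mathbb E\,\mathcal L_{\sigma,u}\mathcal L_{\sigma',u}=\exp(\nu_1\sigma\sigma'\,\mathbb E_{P_0}\psi_u^2),\qquad\mathbb E\,\mathcal K_\alpha\mathcal K_{\alpha'}=\exp(\nu_2\alpha\alpha').$$

Put $\mathcal K^{\rm odd}=(\mathcal K_s-\mathcal K_{-s})/2$ and $\mathcal K^{\rm even}=(\mathcal K_s+\mathcal K_{-s})/2-1$. Both have $L^1$ norm at most 2, and

$$\|\mathcal K^{\rm odd}\|_2^2=\sinh(\nu_2s^2),\qquad\|\mathcal K^{\rm even}\|_2^2=\cosh(\nu_2s^2)-1.\tag{4}$$

We always have $H^2\le\|F_+-F_-\|_1$. If both priors give $(\sigma,\alpha)=(0,0)$ mass at least $1/2$, then $F_++F_-\ge1$, and so

$$H^2\le\min\{\|F_+-F_-\|_1,\ \|F_+-F_-\|_2^2\}.\tag{5}$$

**Lemma A.2.** Let $K$ be an integer with $1\le K\le2\nu_1$, let $0<c\le1/100$, and put $s=c/\sqrt{K\nu_1}$. There is a signed measure $\mu$ on $\{s\le|\sigma|\le1/2\}$, with total mass 1 and total variation $\|\mu\|\le2$, such that in any family of the form (3),

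$$D_u:=\int\mathcal L_{\sigma,u}\,d\mu(\sigma)-1\quad\text{satisfies}\quad\|D_u\|_2\lesssim c\,e^{-2K}.$$

*Proof.* Let $P$ be a polynomial of degree at most $K$, and let $I=\{1/(4K)\le|x|\le1\}$. Bernstein's inequality gives $|P'(x)|\le2K\max_{[-1,1]}|P|$ for $|x|\le1/(4K)$. Therefore $\max_{[-1,1]}|P|\le2\max_I|P|$.

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(0)$ is integration against a measure on $I$ of total variation at most 2. Dilate this measure by $4Ks\le1/2$ to obtain $\mu$. It has mass 1, and its moments of orders $1,\dots,K$ vanish. Hence

$$\|D_u\|_2^2=\sum_{j>K}\frac{(\nu_1\mathbb E_{P_0}\psi_u^2)^j}{j!}\Big(\int\sigma^jd\mu\Big)^2\le4\sum_{j>K}\frac{(64c^2K)^j}{j!}\le4\sum_{j>K}(64ec^2)^j.$$

Since $64ec^2\le e^{-4}$, the last sum is $O(c^2e^{-4K})$. ∎

Write $\chi=d\mu/d|\mu|\in\{\pm1\}$. Every $K$ used below is at most $\lceil\log(e+d)\rceil\le2\nu_1$. We also have $\min\{1,\nu_2s^2\}\le\rho$ for the $s$ of Lemma A.2.

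### A.4 Proof of the Lower Bounds in Theorem 4.1

We give one pair of priors for each of the four terms. Each pair has $|\alpha|\le s$ and $\mathbb E_+[u\alpha]-\mathbb E_-[u\alpha]\ge s/6$. Taking $-t$ to be the midpoint of these two means gives condition 1 of Lemma A.1. Throughout, $c$ is a sufficiently small constant.

**(a) Source 2, all policies covered.** Take $\sigma=u=1$ and $\alpha=\pm s$. Only source 2 differs between the priors, so $H^2\lesssim\nu_2s^2$. Lemma A.1 applies with $s=\min\{1,c(\nu_2\gamma)^{-1/2}\}$, and $(\nu_2\gamma)^{-1/2}=\sqrt{L/n_2}$.

**(b) Source 2, one policy covered.** Under $\Lambda_+$, let $\sigma=\alpha=0$. Under $\Lambda_-$, do the same with probability $1/2$. Otherwise take $\sigma=0$, $u$ uniform and $\alpha=-us$.

Source 1 does not reveal $u$ when $\sigma=0$, so $F_--F_+=\mathcal K^{\rm even}/2$. By (4) and (5), $H^2\lesssim(\nu_2s^2)^2$ whenever $\nu_2s^2\le1$. Lemma A.1 applies with $s=\min\{1,c\,\nu_2^{-1/2}\gamma^{-1/4}\}$, and $\nu_2^{-1/2}\gamma^{-1/4}=(dL)^{1/4}/\sqrt{n_2}$.

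**(c) Source 1, all policies covered.** Use Lemma A.2 with $K=\lceil\log(e+\rho\gamma)\rceil$. Under $\Lambda_\pm$, draw $\sigma$ from the subprobability measure $|\mu|/4$, take $u$ uniform, and set $\alpha=\pm\chi(\sigma)us$. Put the remaining mass at $\sigma=\alpha=0$.

Then $|\alpha|\le|\sigma|$, $\mathbb E_\pm[u\alpha]=\pm s/4$, and

$$F_+-F_-=\tfrac14(D_1-D_{-1})\,\mathcal K^{\rm odd}.$$

In (5), use the $L^2$ bound if $\nu_2s^2\le1$ and the $L^1$ bound otherwise. This gives $H^2\lesssim ce^{-2K}\rho\le c/\gamma$. Hence $\mathfrak R_{\rm all}\gtrsim(K\nu_1)^{-1/2}$.

**(d) Source 1, one policy covered.** Use Lemma A.2 with $K=\lceil\log(e+\rho\sqrt\gamma)\rceil$. With $\delta_x$ denoting a point mass, consider the signed measure

$$(\mu-\delta_0)\otimes\big(\tfrac12\delta_s+\tfrac12\delta_{-s}-\delta_0\big)$$

on pairs $(\sigma,\alpha)$. Its positive and negative parts have equal mass, at most 3. Let $\Lambda_+$ and $\Lambda_-$ be one sixth of these parts, with the remaining mass at $(0,0)$.

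Take $u$ independent and uniform, except at the points $(0,\pm s)$, where $u=-\operatorname{sign}\alpha$. This exception does not affect the data. These two points have total mass $1/6$ under $\Lambda_-$ and none under $\Lambda_+$.

Thus $|\alpha|\le|\sigma|$ under $\Lambda_+$, while $\mathbb E_+[u\alpha]=0$ and $\mathbb E_-[u\alpha]=-s/6$. Moreover,

$$F_+-F_-=\tfrac1{12}(D_1+D_{-1})\,\mathcal K^{\rm even}.$$

As in (c), $H^2\lesssim ce^{-2K}\rho^2\le c/\gamma$. Hence $\mathfrak R_{\rm one}\gtrsim(K\nu_1)^{-1/2}$. ∎

### A.5 Proof of Proposition 4.2

Now the risky and safe actions are $1$ and $-1$. Let $Z_1\in\{0,1,2\}$ and $Z_2\in\{0,\pm1\}$ be independent and uniform. Keep $U_Y$, and set $4Y=uWA+U_Y$.

The second confounder is independent of $U_Y$. It consists of a fair complier indicator and an independent pair of signs $(S,S')$ with law $(1+\sigma SS')/4$, where $|\sigma|\le1/2$. Source 1 is generated as follows.

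- Compliers have $W=0$. They take $A=1$ if $Z_1=0$, and $A=-1$ otherwise.
- Other units have $W=S\,\mathbf 1\{Z_2=S'\}$. If $U_Y\ne0$, they take $A=-uSU_Y/2$. If $U_Y=0$, their action has mean $\sigma\kappa/(1+\sigma SS')$, where $\kappa=0,1,S$ for $Z_1=0,1,2$.

In source 2 and the target, $W$ is independently $1$ with probability $s$ and $0$ otherwise. In source 2, $A$ is uniform and $Y=0$. Then $\Delta=su/2$, and source 2 carries no information about $(\sigma,u)$.

The joint law of all source-1 variables is affine in $\sigma$, with relative slope at most 2 in absolute value. At $\sigma=0$, the pair $(A,4Y)$ is uniform on $\{\pm1\}^2$ given $W=\pm1$. Also at $\sigma=0$, noncompliers with $W=0$ have a uniform action independent of $Y$. The observed law at $\sigma=0$ is thus free of $u$, and (3) holds.

Next we check coverage. We have

$$4f_{0,0}=3f(0,1)+f(0,-1),\qquad4f_{2,0}=f(0,1)+3f(0,-1),$$

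which determine $f(0,\pm1)$. For $w,z_2\in\{\pm1\}$,

$$p^{(1)}(w,a\mid z)=(2+2\sigma wz_2+\sigma a\kappa)/32,\qquad\kappa=0,1,w\ \text{ for }\ z_1=0,1,2.$$

So the sums over $w\ne0$ and $a$ of $f$, $\sigma wf$, $\sigma af$ and $\sigma waf$ are combinations of the $f_z$ with absolutely bounded coefficients. Hence $M$ is injective, and both actions are locally covered, whenever $|\sigma|\ge s$.

Apply Lemma A.2 with $K=\lceil\log(e+\gamma)\rceil$. Under $\Lambda_\pm$, draw $\sigma$ from $|\mu|/\|\mu\|$ and set $u=\pm\chi(\sigma)$. Then $\pm\mathbb E_\pm\Delta\ge s/4$ and $H^2\le\|D_1-D_{-1}\|_1\lesssim c/\gamma$. The construction in Lemma A.1 stays within the subclass and gives the claim. ∎

## B Proofs for the Upper Bounds

Here $\nu_i=n_i/(8d)$. The overflow event has probability at most $\sum_ie^{-cn_i}$, which is dominated by the claimed rates. We may therefore work with exact Poisson samples.

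The choice of $k$ gives $k\asymp\log(e+\omega)$, $e^{3k}\lesssim\gamma^{1/4}$ and $ke^{3k}\lesssim1+\omega$. Write $\omega=\rho\gamma^j$ with $j\in\{\frac12,1\}$. Then

$$\frac{e^{3k}}{\nu_2\gamma^j}\lesssim\frac1{k\nu_1}+\frac1{\nu_2\gamma^j}.\tag{6}$$

Indeed, $e^{3k}\lesssim1$ if $\omega\le1$, and otherwise we use $\nu_2\gamma^j\ge\nu_1\omega$. For $\mathcal P_{\rm one}$ it therefore suffices to prove $\mathbb E\,\mathrm{SubOpt}\lesssim\lambda$.

### B.1 Analysis of the Iterates

Fix $(x,a)$ and put $Q_0=p^\top(I+\tau^2M^\top M)^{-1}p$.

**Lemma B.1.**

1. $\sup_t\|G_t\|^2\lesssim Q\asymp Q_0$. If $p=M^\top b$, then $Q_0\le\|b\|^2/\tau^2$.
2. $|\mathbb E\widehat g-g|\lesssim\sqrt Q$ and $\mathbb E(\widehat g-g)^2\lesssim e^{3k}(Q+\nu_2^{-1})$.
3. $\mathbb E\widehat Q=Q$ and $\mathbb E\widehat Q^2\lesssim e^{2k}(Q+\nu_2^{-1})^2$.

*Proof.* (1) Let $\varsigma_j^2$ be the eigenvalues of $\tau^2M^\top M$, and let $p_j$ be the coordinates of $p$ in an orthonormal eigenbasis. Then $\langle(p,0),e^{s\tau J}(p,0)\rangle=\sum_jp_j^2\cos(s\varsigma_j)$, so

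$$\|G_t\|^2=\sum_jp_j^2\,\frac{4\sin^2(t\varsigma_j/2)}{\varsigma_j^2},\qquad Q=\sum_jp_j^2\,\frac{2(1-\sin\varsigma_j/\varsigma_j)}{\varsigma_j^2},$$

with the continuous extensions at $\varsigma_j=0$. The first multiplier is $\lesssim(1+\varsigma_j^2)^{-1}$, and the second is $\asymp(1+\varsigma_j^2)^{-1}$. The last claim follows from $\|M(I+\tau^2M^\top M)^{-1}M^\top\|\le\tau^{-2}$.

(2) The error $e_t=(h_t-h,q_t)$ jumps by

$$\eta\big[J_{Z,V}e_{t-}+(h(V)-Y)\mathbf 1_Z\big].$$

The second summand has mean $Mh-r=0$. Since $\eta\nu_1=\tau$ and $\eta^2\nu_1=k$, we get $de_t=\tau Je_t\,dt+d\mathcal N_t$. Here $\mathcal N$ is a martingale whose total predictable variance grows at rate at most $k(2\|e_t\|^2+8)$. All moments are finite, because the number of jumps is Poisson.

Skew-symmetry gives $\langle e_t,Je_t\rangle=0$. Hence $\frac{d}{dt}\mathbb E\|e_t\|^2\le k(2\mathbb E\|e_t\|^2+8)$, and so $\mathbb E\|e_t\|^2\le(m+4)e^{2k}$. Variation of constants yields

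$$\langle p,\bar h-h\rangle=\langle G_1,e_0\rangle+\int_0^1\langle G_{1-s},d\mathcal N_s\rangle.$$

The first term is $O(\sqrt Q)$. The second is centered, with variance $O(ke^{2k}Q)$. Finally, $\langle\widehat p-p,\bar h\rangle$ is centered, with variance $O(e^{2k}/\nu_2)$.

(3) Condition on $\widehat p$, and write $G_t(\widehat p)$ for $G_t$ with $\widehat p$ in place of $p$. Variation of constants gives

$$\widehat G_t=G_t(\widehat p)+\int_0^te^{-(t-s)\tau J}d\mathcal N'_s,$$

where $\mathcal N'$ is a martingale with variance rate at most $k\|\widehat G_s\|^2$. Since $G_t(\cdot)$ is linear, $\mathbb E\widehat G_t=G_t$.

The exponentials are orthogonal and $G_t(\cdot)$ is a contraction. Gronwall's inequality therefore gives

$$\mathbb E\|\widehat G_t\|^2\le e^k\,\mathbb E\sup_s\|G_s(\widehat p)\|^2\lesssim e^k(Q+\nu_2^{-1}).$$

Both claims follow from the independence of $\widehat G$ and $\widehat G'$ and the Cauchy–Schwarz inequality. ∎

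**Proof of the upper bound for $\mathcal P_{\rm all}$.** The constant policies are covered, so $d^{-1}\sum_{x,a}Q_{x,a}\lesssim\tau^{-2}$. Apply (1) over contexts and use Lemma B.1 to get

$$\mathbb E\max_\pi\Big|\frac1d\sum_x\widehat g(\pi(x),x)-v^\pi\Big|\lesssim\frac1\tau+\sqrt{\frac{e^{3k}}\gamma\Big(\frac1{\tau^2}+\frac1{\nu_2}\Big)}.$$

By (6) with $j=1$, this has the claimed order. The expected suboptimality is at most twice the left side. ∎

### B.2 Analysis of the Pilot

For each context, define

$$\kappa=\sup_{\|f\|_\infty\le2}\|(\widetilde M-M)f-(\widetilde r-r)\|,\qquad\Gamma=\lambda+2\max_a\|\widetilde p_a-p_a\|_1+\kappa^2/\lambda.$$

**Lemma B.2.**

1. $g^--2\Gamma\le g-\sqrt{Q_0}$ and $g+\sqrt{Q_0}\le g^++2\Gamma$.
2. If $p=M^\top b$, then $g-g^-$ and $g^+-g$ are at most $\lambda\|b\|^2+\Gamma$.
3. The variable $R=(2\Gamma+T)\mathbf 1\{\Gamma>\theta/4\}$ satisfies $\mathbb ER\lesssim\lambda$.

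*Proof.* (1) Let $f_0=Q_0^{-1/2}(I+\tau^2M^\top M)^{-1}p$. Then $\|f_0\|^2+\tau^2\|Mf_0\|^2=1$ and $\langle p,f_0\rangle=\sqrt{Q_0}$. The points $f=h\pm f_0$ are feasible, and $\|\widetilde Mf-\widetilde r\|\le\lambda+\kappa$. Substitute them in the definitions of $g^\pm$.

(2) For every feasible $f$,

$$|\langle p,f-h\rangle|=|\langle b,Mf-r\rangle|\le\frac{\lambda\|b\|^2}2+\frac{\|\widetilde Mf-\widetilde r\|^2+\kappa^2}\lambda.$$

Also $|\langle\widetilde p-p,f\rangle|\le2\|\widetilde p-p\|_1$. These two bounds give the claim.

(3) Each clipped entry from source $i$ has error $O(\nu_i^{-1/2})$ in $L^{16}$. This follows from Rosenthal's inequality when $\nu_i\ge1$, and from clipping otherwise. Hence

$$(\mathbb E\Gamma^8)^{1/8}\lesssim\lambda+\nu_2^{-1/2}+(\lambda\nu_1)^{-1}\le\lambda(1+\gamma^{1/4}+k)\lesssim\lambda\gamma^{1/4}.$$

Since $\theta=\lambda\gamma^{3/8}$, Markov's inequality gives $\mathbb P(\Gamma>\theta/4)\lesssim1/\gamma$ and $\mathbb E[\Gamma\mathbf 1\{\Gamma>\theta/4\}]\lesssim\lambda$. ∎

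### B.3 Suboptimality with Pessimism

**Lemma B.3.** Let $\mathbb E'$ denote expectation given the pilot. If $C_0$ is large enough, then for every $(x,a)$,

$$\mathbb E'\exp\Big(\frac{\xi-g-R}{2T}\Big)\le\exp\Big(\frac{C\lambda}T\Big).\tag{7}$$

If $p=M^\top b$, then also

$$\mathbb E'(g-\xi)\le R+C\lambda(1+\|b\|^2).\tag{8}$$

*Proof.* *Case 1: $\Gamma>\theta/4$.* We always have $|\xi-g^-|\le T$. Lemma B.2 gives $\xi-g\le R$. If $p=M^\top b$, it also gives $g-\xi\le\lambda\|b\|^2+R$.

*Case 2: $\Gamma\le\theta/4$ and $g^+-g^->\theta$.* Here $\xi-g\le2\Gamma-\theta\le0$, which gives (7). If $p=M^\top b$, then $\theta<2\lambda\|b\|^2+\theta/2$. Therefore

$$g-\xi\le\lambda\|b\|^2+5\theta/4\le6\lambda\|b\|^2.$$

*Case 3: $\Gamma\le\theta/4$ and $g^+-g^-\le\theta$.* Lemma B.2(1) gives $Q\lesssim\theta^2=\lambda^2\gamma^{3/4}$ and $|g-g^-|\le3\theta/2\le T/2$.

Let $\zeta=\widehat g-\widehat Q/\lambda-g$, which is independent of the pilot. By Lemma B.1,

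$$-C(\lambda+Q/\lambda)\le\mathbb E\zeta\le C\lambda-Q/(2\lambda),$$

$$\mathbb E\zeta^2\lesssim e^{3k}(Q+\nu_2^{-1})+e^{2k}(Q^2+\nu_2^{-2})/\lambda^2\lesssim\gamma(\lambda^2+Q).$$

The last step uses $e^{3k}\lesssim\gamma^{1/4}$, $Q\lesssim\lambda^2\gamma^{3/4}$ and $e^{3k}/\nu_2\le\lambda^2\sqrt\gamma$. Its constant does not depend on $C_0$. We can therefore choose $C_0$ so that $\mathbb E\zeta^2/T\le(\lambda+Q/\lambda)/4$.

The variable $\xi-g$ is the projection of $\zeta$ onto an interval that contains $[-T/2,T/2]$ and lies in $[-2T,2T]$. Hence

$$|\xi-g|\le\min\{|\zeta|,2T\},\qquad|\xi-g-\zeta|\le(|\zeta|-T/2)_+\le\zeta^2/(2T).$$

Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb E'e^{(\xi-g)/(2T)}\le1+\frac{\mathbb E\zeta+\mathbb E\zeta^2/T}{2T}\le1+\frac{C\lambda}T.$$

This proves (7). The same bounds give $\mathbb E'(g-\xi)\lesssim\lambda+Q/\lambda$. If $p=M^\top b$, then $Q\lesssim\lambda^2\|b\|^2$, and (8) follows. ∎

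**Proof of the upper bound for $\mathcal P_{\rm one}$.** Let $\widehat v^\pi=d^{-1}\sum_x\xi(\pi(x),x)$. The contexts are independent, and $R_x$ does not depend on the action. Multiply (7) over contexts, sum over $\Pi$ and apply Jensen's inequality. Since $TL/d=C_0\lambda$, this gives

$$\mathbb E\max_\pi(\widehat v^\pi-v^\pi)\le\frac1d\sum_x\mathbb ER_x+\frac{2T}d\Big(L+\frac{Cd\lambda}T\Big)\lesssim\lambda.$$

For a covered optimal policy $\pi^*$, averaging (8) gives $\mathbb E(v^{\pi^*}-\widehat v^{\pi^*})\lesssim\lambda$. Finally,

$$\mathrm{SubOpt}(\widehat\pi)\le(v^{\pi^*}-\widehat v^{\pi^*})+\max_\pi(\widehat v^\pi-v^\pi),$$

which completes the proof of Theorem 4.1. ∎

## C Remaining Proofs

### C.1 Proof of Corollary 4.3

Use the alphabets of §A.2 and the class $\Pi$ of Lemma A.1, neither of which depends on $n_2$. Let $\varepsilon>0$ be an upper bound on the left side of the corollary. We may assume $\varepsilon\le1$.

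Take $n_2=\lceil R^2L/\varepsilon^2\rceil$, and maximize the source-2 sample mean of $\widehat h(W,\pi(X),X)$ over $\Pi$. By (1), applied conditionally on $\widehat h$, this learner has risk $\lesssim\varepsilon+R\sqrt{L/n_2}\lesssim\varepsilon$.

Put $y=d/(n_1\varepsilon^2)$, so that $\rho\gamma\le2R^2y$. Part (c) of §A.4 then gives $y\lesssim\log(e+2R^2y)$. Hence $y\lesssim\log(e+R)$. ∎

### C.2 Proof of Theorem 4.4

Let $M=\mathbb E^{(1)}[\psi\phi^\top]$, $r=\mathbb E^{(1)}[\psi Y]=M\vartheta$ and $a_\pi=\mathbb E^{(2)}\phi(W,\pi(X),X)$. Then $v^\pi=a_\pi^\top\vartheta$ and $a_{\pi^*}=M^\top\beta$. Put

$$\varepsilon_1=C\sqrt{d\log(ed/\delta)/n_1},\qquad\varepsilon_2=(d\ell)^{1/4}/\sqrt{n_2}.$$

The summands $\psi\phi^\top$ and $\psi Y$ have norm and matrix variance at most $d$. By the matrix Bernstein inequality, the sample means satisfy $\|\widehat M-M\|,\|\widehat r-r\|\le\varepsilon_1$ with probability at least $1-\delta/2$. Condition on such a source-1 sample.

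Let $\widehat\vartheta$ minimize $\|\vartheta'\|^2+\varepsilon_1^{-2}\|\widehat M\vartheta'-\widehat r\|^2$, and let $D=(I+\varepsilon_1^{-2}\widehat M^\top\widehat M)^{-1/2}$. The objective is $O(1)$ at $\vartheta$, so $\|D^{-1}(\widehat\vartheta-\vartheta)\|\lesssim1$. With $y_\pi=\|Da_\pi\|$, it follows that

$$|a_\pi^\top\widehat\vartheta-v^\pi|\lesssim y_\pi,\qquad y_{\pi^*}\le(\|D\widehat M^\top\|+\varepsilon_1)\|\beta\|\lesssim\varepsilon_1.$$

Let $\widehat a_\pi$ and $\widehat a'_\pi$ be the sample means on the two halves of source 2. Because $n_2\ge d\ell$, Bernstein's inequality bounds their error in any fixed unit direction by $O(\sqrt{\ell/n_2})$. Talagrand's inequality gives $\|\widehat a_\pi-a_\pi\|\lesssim\sqrt{d/n_2}$. With suitable constants, each such bound fails with probability at most $\delta/(8|\Pi|)$.

Apply the directional bound to $\widehat a_\pi$ along $\widehat\vartheta$ and $D^2a_\pi$. Apply it to $\widehat a'_\pi$ along $D^2\widehat a_\pi$, conditionally on the first half. With probability at least $1-\delta/2$, for every $\pi$ the statistic $q_\pi=\langle D\widehat a_\pi,D\widehat a'_\pi\rangle$ satisfies

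$$|q_\pi-y_\pi^2|\lesssim\varepsilon_2y_\pi+\varepsilon_2^2,\qquad\text{and also}\qquad|\widehat a_\pi^\top\widehat\vartheta-v^\pi|\lesssim y_\pi+\varepsilon_2.$$

The first bound gives $\sqrt{(q_\pi)_+}+\varepsilon_2\asymp y_\pi+\varepsilon_2$. For a large constant $C'$, the score

$$\widehat a_\pi^\top\widehat\vartheta-C'\big(\sqrt{(q_\pi)_+}+\varepsilon_2\big)$$

is therefore at most $v^\pi$ for every $\pi$. At $\pi^*$ it is at least $v^{\pi^*}-O(\varepsilon_1+\varepsilon_2)$. Its maximizer has the stated suboptimality. ∎
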